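# Connectivity Can Force Exponential Width: Lower Bounds for the Convergence of Smooth DAG Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Huang, Gong, Hanin and Wang bound the convergence rate of a network wired as a directed acyclic graph (DAG) through the least eigenvalue of its Neural Network Gaussian Process (NNGP) kernel. Their theorem concerns smooth activations and unnormalized sums at the nodes, and it requires width exponential in the number $H$ of nodes. We prove that exponential width is necessary in the worst case.

For the logistic sigmoid, we build two DAGs from the same cells in two different orders. They have the same number of paths and the same path depths. On any fixed set of well-separated unit inputs, their NNGP kernels are well conditioned and agree up to $2^{-\Omega(H)}$. Take any width between $O(\log H)$ and $2^{\Omega(H)}$ and a small constant step size. With high probability, gradient descent converges on the first network at a rate independent of $H$. On the second, it needs $\exp(2^{\Omega(H)})$ steps to separate any two inputs.

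We also find the worst-case exponent of the number $P$ of paths, for a fixed sample size, a bounded number of layers per path, and labels and kernel eigenvalues of order one. Width $O(P^2\log P)$ suffices, improving on $P^4$, and for one smooth activation width $P^2/\log^7P$ does not. Finally, for one analytic activation, even a plain chain fails with constant probability unless its width is exponential in its depth.

## 1 Introduction

Infinite-width theory makes it possible to compare architectures without training them. Chen et al. [1] develop this idea for general connectivity patterns. They bound the convergence rate of a wide DAG network through its NNGP kernel, and estimate that kernel from the number and depths of the paths. From these statistics they derive two scores for architecture search, the effective depth and the effective width.

The first link in this argument needs a very large width. The bound in [1] contains both $P^4$ and $2^{O(H)}$. One might expect these factors to come from the proof alone. Polynomial width suffices for ReLU chains [3] and for suitably scaled residual networks [2], and the familiar obstructions disappear once width exceeds depth [9–11]. This leads to two questions.

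**Q1:** Does a well-conditioned NNGP kernel guarantee convergence at subexponential width?

**Q2:** How far can the dependence on the number of paths and on their depths be reduced?

The answer to Q1 is no, because of the following mechanism. A stretch of sigmoid layers brings all inputs exponentially close together. Skip connections then enlarge the signal until the next sigmoid acts as a threshold. At infinite width, an exponentially small fraction of the neurons still separates the inputs, and later layers amplify this difference to order one. At smaller widths no neuron separates them, and the gradient that could repair this is doubly exponentially small. Reordering the cells removes the problem without changing any path statistic.

Our contributions are as follows.

- **A sufficient width.** For every DAG and every smooth Lipschitz activation, we obtain the rate of [1] at a width governed by the square of a weighted path count (Theorem 3.1).
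- **An exponential separation.** We give two sigmoid DAGs with identical path statistics and nearly identical kernels on well-separated inputs. One trains at logarithmic width. The other needs exponential width or doubly exponential time (Theorem 3.2).
- **Limits of improvement.** Over this class of activations, the exponent $2$ of the path count is optimal (Theorem 4.1), and the exponential dependence on path depth cannot be removed (Theorem 4.2).

## 2 Related works

### 2.1 Sufficient widths for global convergence

Du et al. [2] prove convergence for smooth activations, with a factor $2^{O(H)}$ in the width of plain networks. Chen et al. [1] extend their argument to DAGs. Exponential factors also appear in the kernel approximation bounds for bounded activations in [4]. Zhu, Liu and Belkin [5] prove a transition to linearity for graphs of individual neurons with large in-degree.

Our upper bound combines three known techniques: tracking only the last hidden layer [6], bounding the length of the optimization path [7], and coupling finite and infinite networks through matrix square roots [8].

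### 2.2 Necessary widths

Gradient descent can take exponential time on deep linear networks of width one [9], or of width polynomially smaller than the depth [10]. For ReLU chains, fluctuations of the neural tangent kernel (NTK) are governed by the ratio of depth to width [11]. These results force at most linear width.

An exponential separation of width requirements was recently given for mean-field limits, using the amplification of sampling errors during training [12]. Our obstructions arise at initialization, in the parameterization of [1, 2]. We know of no earlier superpolynomial width lower bound for their convergence theorems.

### 2.3 Signal propagation and architecture scores

Our sigmoid networks alternate between the ordered and chaotic phases of Poole et al. [13]. The chaotic phase is known to produce a well-conditioned limiting NTK [14]. Correlations in threshold networks of finite width are studied in [15]. Unstable fixed points of the variance map, which drive Theorem 4.2, are discussed in [16, 17]. The NTK condition number is used as an architecture score in [18]. Its infinite-width value also fails to distinguish our two networks.

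## 3 Order matters: convergence of connectivity patterns at finite width

### 3.1 Setup and notation for DAG networks

We use the model of [1]. A DAG has nodes $0,\dots,H$, each lying on a path from $0$ to $H$. Every edge is either a skip connection or parameterized. Edges leaving node $0$ are parameterized, so the input dimension need not equal the width $m$.

For an activation $\sigma$, put $c_\sigma=1/\mathbb E_{z\sim\mathcal N(0,1)}\sigma(z)^2$ and $\phi=\sqrt{c_\sigma}\,\sigma$. The network is

$$
X^{(0)}=x,\qquad
X^{(t)}=\sum_{(s,t)\text{ skip}}X^{(s)}+\sum_{(s,t)\text{ param.}}\frac{\phi(W^{(s,t)}X^{(s)})}{\sqrt m},\qquad
u=a^\top X^{(H)}. \tag{1}
$$

We call $\sigma$ *smooth* if $|\phi(0)|$, $\mathrm{Lip}(\phi)$ and $\mathrm{Lip}(\phi')$ are bounded by some $\ell\ge1$.

All entries of $\theta=(W,a)$ start as independent $\mathcal N(0,1)$ variables. All are trained by gradient descent with step size $\eta$ on $\mathcal L=\frac12\|y-u\|^2$, for unit inputs $x_1,\dots,x_N$. Only the restrictions of the input matrices to the span of the data matter, so we assume the input dimension is at most $N$.

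The NNGP kernels are defined recursively from $K^{(0)}_{ij}=\langle x_i,x_j\rangle$. Take independent $z^{(s,t)}\sim\mathcal N(0,K^{(s)})$ for the parameterized edges, and set

$$
\xi^{(t)}=\sum_{(s,t)\text{ skip}}\xi^{(s)}+\sum_{(s,t)\text{ param.}}\phi(z^{(s,t)}),\qquad K^{(t)}=\mathbb E\,\xi^{(t)}\xi^{(t)\top}.
$$

Then $K^{(t)}$ is the infinite-width limit of the Gram matrix $\hat K^{(t)}_{ij}=\langle X_i^{(t)},X_j^{(t)}\rangle$ at initialization (Lemma A.1). Write $\lambda=\lambda_{\min}(K^{(H)})$.

Let $P$ be the number of paths from $0$ to $H$. Let $d_p$ be the number of parameterized edges on path $p$, and $L=\max_pd_p$. Theorem 3.1 of [1] states that, for a small enough step size,

$$
\|y-u(k)\|^2\le\Big(1-\frac{\eta\lambda}{2}\Big)^k\|y-u(0)\|^2\quad\text{for all }k, \tag{2}
$$

provided that

$$
m=\Omega\Big(\max\Big\{\frac{(NP)^4}{\lambda^4},\ \frac{NPH}{\delta},\ \frac{(NP)^2\,2^{O(H)}\log(HN/\delta)}{\lambda^2}\Big\}\Big). \tag{3}
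$$

Here $\delta\in(0,1)$ is the failure probability. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.2 Preliminary: a sufficient width from weighted path counts

Define

$$
\Pi=\sum_{p=1}^P(5\ell)^{d_p}\ \le\ \min\{P(5\ell)^L,\ (1+5\ell)^H\}.
$$

**Theorem 3.1 (Sufficient width).** *Let $\sigma$ be smooth, let $\lambda>0$, and put $Q=(\|y\|^2+\operatorname{tr}K^{(H)})/\delta$. Suppose*

$$
m\ge C\,\frac{N\Pi^2}{\lambda}\Big(\frac{N\log(m\Pi)}{\delta}+\frac Q\lambda\Big),\qquad
\eta\le\frac1{C\,\Pi^2(N+\sqrt{NQ})}.
$$

*Then (2) holds with probability at least $1-\delta$.*

The proof is in Appendix A. When $N,L,\ell,1/\delta,Q$ and $1/\lambda$ are bounded, the required width is $O(P^2\log P)$. This can still be exponential in $H$, and we show next that it has to be.

### 3.3 Does a network of subexponential width follow its NNGP?

We connect two kinds of cells in series.

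- The cell $S$ is one parameterized edge.
- The cell $D$ is a triangle of skip connections $s\to s'$, $s'\to t$, $s\to t$. It maps $X$ to $2X$.

A word in $S$ and $D$, read from left to right, defines a DAG of in-degree at most two. For $\gamma=2^j$, write $S_\gamma=D^jS$. This is the layer $X\mapsto\phi(\gamma WX)/\sqrt m$, and we call $\gamma$ its *gain*.

Let $g$ (a power of two) and $b$ (a positive integer) be the absolute constants fixed in Appendix B. Put $G=2^n$ and define

$$
\mathsf A_n=(S\,S_g^{\,b})^n\;S_G\;S_g^{\,n}\;S_G,\qquad\qquad
\mathsf B_n=S^n\;S_G\;S_g^{\,bn}\;S_g^{\,n}\;S_G .
$$

The two words are rearrangements of each other. So the networks have the same number $H=\Theta(n)$ of nodes, the same numbers of edges and parameters, and the same $P=2^{\Theta(n)}$. Every path in either network has depth $(b+2)n+2$. In particular, their effective depths and effective widths coincide.

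**Theorem 3.2 (Exponential separation).** *Let $\sigma(t)=1/(1+e^{-t})$, $n\ge C$ and $2\le N\le2^{n/8}$. Suppose $\langle x_i,x_j\rangle\le1/2$ for $i\ne j$, and $|y_i|\le1$.*

*(a) **Infinite width.** The NNGP kernels of $\mathsf A_n$ and $\mathsf B_n$ differ entrywise by at most $C\,0.8^n$. Both have diagonal entries at most $2$ and satisfy $\lambda\ge1/20$. Each limiting NTK $\Theta$ has constant diagonal and satisfies $|\Theta_{ij}|\le C2^{-n}\Theta_{11}$ for $i\neq j$.*

*(b) **The network $\mathsf A_n$.** Let $CN^2\log(Nn/\delta)\le m\le2^{n/4}$. With probability at least $1-\delta-C2^{-n/8}$, the rate (2) holds for every $\eta\le1/(4N)$.*

*(c) **The network $\mathsf B_n$.** Let $1\le m\le2^{n/4}$. With probability at least $1-C2^{-n/8}$,*

$$
\max_{i,j}|u_i(k)-u_j(k)|\le\exp(-2^{n/4})
$$

*whenever $\eta\le1/(4N)$ and $\eta k\le\exp(2^{n/4})$. On the same event, the bound also holds whenever $\eta\le\exp(2^{n/8})$ and $k\le2^{n/4}$.*

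The proof is in Appendix B. If the labels include both $+1$ and $-1$, then $\|y-u(k)\|^2\ge1$ throughout the range in (c), so (2) fails.

Together, Theorems 3.1 and 3.2 determine the worst case for sigmoid DAGs. For a fixed sample size, bounded labels and kernel eigenvalues of order one, the width needed for (2) is $2^{\Theta(H)}$.

**Remark.** Any score computed from the data and the path depths gives $\mathsf A_n$ and $\mathsf B_n$ the same value. Computing the NNGP spectrum exactly separates them only by an exponentially small amount. In part (b), the hidden weights barely move and the readout does the fitting. This is the part of the dynamics that the rate (2) measures.

## 4 Limits of improvement: path count and path depth

Theorem 3.1 depends on the graph through $\Pi^2\le P^2(5\ell)^{2L}$. We now treat the two factors separately. The first example has only three parameterized edges.

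**Theorem 4.1 (The exponent of $P$ is optimal).** *Let $\sigma(t)=\operatorname{sgn}(t)\sin^2(\pi t)\,\mathbf 1\{1\le|t|\le2\}$, and fix $N$ orthonormal inputs. There is a sequence of DAGs with $L=3$, $P\to\infty$ and $H=O(\log P)$ such that $K^{(H)}=\lambda I$ with $1\le\lambda<4$, and the following holds.*

*Uniformly over $1\le m\le P^2/\log^7P$, with probability $1-o(1)$, we have $u(k)=0$ for every $k$, every step size and all labels.*

For bounded labels, Theorem 3.1 applies to these DAGs at width $O(P^2\log P)$. The two bounds therefore match up to logarithms.

**Remark.** This activation is smooth in our sense but is not analytic. In [1], analyticity serves only to ensure $\lambda>0$, which we verify directly.

The second example has a single path and an analytic activation.

**Theorem 4.2 (Exponential dependence on depth is necessary).** *Let $\sigma(t)=t-\tanh t$. Consider the chain $S^L$ with one input and label $y=1$, so that $P=1$ and $K^{(H)}=1$. If $L\ge C$ and $1\le m\le2^{cL}$, then with probability at least $c$,*

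$$
|u(k)|\le\tfrac12\quad\text{for all }\eta,k\text{ with }\eta k\le\exp(2^{cL}).
$$

Thus, for a small constant failure probability, the factor $2^{O(H)}$ for plain networks in [2] is also necessary over their class of activations. Both theorems are proved in Appendix C.

## 5 Conclusion

For well-conditioned kernels of order one, the width bound of [1] can be lowered from $P^4$ to about $P^2$ at bounded depth, but it cannot be made subexponential in the number of nodes. Below exponential width, the order of the cells can change the training time from a constant to a double exponential. The path statistics do not register this change, and the NNGP kernel barely does.

These are worst-case results. Theorems 3.2 and 4.1 rely on the unnormalized sums in (1), and none of our results covers ReLU. We have shown that each factor in $P^2\,2^{O(L)}$ is necessary, but not that their product is. The exact exponent of $P$ for the sigmoid, and the optimal dependence on $N$ and $Q$, remain open.

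## A Proof of Theorem 3.1

We first bound the least singular value of the features at initialization. We then show that the bound persists in a ball, and that gradient descent stays in this ball.

Let $\Pi_t$ be the weighted count of paths from $0$ to $t$. Thus $\Pi_0=1$ and

$$
\Pi_t=\sum_{(s,t)\text{ skip}}\Pi_s+\sum_{(s,t)\text{ param.}}5\ell\,\Pi_s. \tag{4}
$$

We write $\mathbf X^{(t)}$ for the matrix with columns $X_i^{(t)}$, and $r=u-y$ for the residual.

### A.1 Lemmas

**Lemma A.1 (Initialization).** *For $m\ge3$ and every node $t$,*

$$
\Big(\mathbb E\big\|(\hat K^{(t)})^{1/2}-(K^{(t)})^{1/2}\big\|_F^2\Big)^{1/2}\le12N\,\Pi_t\sqrt{\frac{\log m}{m}}.
$$

**Lemma A.2 (Perturbation).** *Consider the convex set of parameters on which $\|a\|\le4\sqrt m$ and all $\|W^{(s,t)}\|_{\rm op}\le4\sqrt m$. Let $\partial$ denote the derivative in $\theta$. On this set,*

$$
\|X_i^{(t)}\|\le\Pi_t,\qquad\|\partial X_i^{(t)}\|_{\rm op}\le\frac{\Pi_t}{\sqrt m},\qquad\mathrm{Lip}(\partial X_i^{(t)})\le\frac{2\Pi_t^2}{\sqrt m}.
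$$

*Consequently $\|\nabla u_i\|\le5\Pi$ and $\mathrm{Lip}(\nabla u_i)\le10\Pi^2$.*

### A.2 Proofs of the lemmas

*Proof of Lemma A.1.* Put $\varepsilon=4N\sqrt{\log m/m}$.

**Step 1: independent rows.** By induction using (4) and $|\phi(z)|\le\ell(1+|z|)$,

$$
K_{ii}^{(t)}\le\Pi_t^2,\qquad\|\xi_i^{(t)}\|_{L^p}\le\sqrt p\,\Pi_t\quad(p\ge2).
$$

Fix $t\ge1$ and drop it from the notation. Let $\bar K$ be the average of $m$ independent copies of $\xi\xi^\top$. Put $\tau=\log m>1$, and let $B$ be the $L^{2\tau+2}$ norm of $\|\xi\|$. Then $B^2\le4N\Pi_t^2\log m$.

Let $v$ be a unit eigenvector of $K$ with eigenvalue $\nu$, and set $E_v=\mathbb E\|(\bar K^{1/2}-K^{1/2})v\|^2$. Expanding the square gives $E_v\le2\nu$. If $\nu>0$, we also have

$$
(\bar K^{1/2}-\sqrt\nu)v=(\bar K^{1/2}+\sqrt\nu)^{-1}(\bar K-K)v.
$$

By Hölder's inequality,

$$
E_v\le\frac{\mathbb E\,\|\xi\|^2\langle\xi,v\rangle^2}{m\nu}
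\le\frac{\mathbb E\,\|\xi\|^{2+2/\tau}|\langle\xi,v\rangle|^{2-2/\tau}}{m\nu}
\le\frac{B^2}{m}\Big(\frac{B^2}{\nu}\Big)^{1/\tau}.
$$

Use the first bound when $\nu\le B^2/m$ and the second otherwise. In both cases $E_v\le eB^2/m$. Summing over an eigenbasis gives

$$
\mathbb E\|\bar K^{1/2}-K^{1/2}\|_F^2\le\varepsilon^2\Pi_t^2. \tag{5}
$$

**Step 2: coupling.** Take independent standard Gaussian $m\times N$ matrices $\Gamma^{(s,t)}$. Replacing each $W^{(s,t)}\mathbf X^{(s)}$ by $\Gamma^{(s,t)}(\hat K^{(s)})^{1/2}$ preserves the joint law of the features.

Define $\bar{\mathbf X}^{(t)}$ by the same recursion, using $\Gamma^{(s,t)}(K^{(s)})^{1/2}$ instead. Its rows are independent copies of $\xi^{(t)}/\sqrt m$. Let $\Delta_t=(\mathbb E\|\mathbf X^{(t)}-\bar{\mathbf X}^{(t)}\|_F^2)^{1/2}$.

The Araki–Yamagami inequality [19] states that, for matrices $Y,Z$ of the same shape,

$$
\|(Y^\top Y)^{1/2}-(Z^\top Z)^{1/2}\|_F\le\sqrt2\,\|Y-Z\|_F.
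$$

Together with (5), it bounds the left side of the lemma by $\sqrt2\Delta_t+\varepsilon\Pi_t$.

An edge from node $0$ contributes nothing to $\Delta_t$, and a skip edge contributes at most $\Delta_s$. Any other parameterized edge contributes at most $\ell(\sqrt2\Delta_s+\varepsilon\Pi_s)$, because $\Gamma^{(s,t)}$ is independent of $\hat K^{(s)}$. By (4) and induction, $\Delta_t\le\varepsilon\Pi_t$. The lemma follows. ∎

*Proof of Lemma A.2.* We use induction on $t$. For a parameterized edge from $s$, write $z=WX_i^{(s)}$. The induction hypothesis and the product rule give

$$
\|z\|\le4\sqrt m\,\Pi_s,\qquad\|\partial z\|_{\rm op}\le5\Pi_s,\qquad
\mathrm{Lip}(\partial z)\le\frac{2\Pi_s}{\sqrt m}+8\Pi_s^2\le10\Pi_s^2.
$$

So $\phi(z)/\sqrt m$ has norm at most $5\ell\Pi_s$, and its derivative has norm at most $5\ell\Pi_s/\sqrt m$. The Lipschitz constant of that derivative is at most

$$
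\frac{\ell(25+10)\Pi_s^2}{\sqrt m}\le\frac{2(5\ell\Pi_s)^2}{\sqrt m}.
$$

Sum over incoming edges and use (4). The bounds on $u_i=a^\top X_i^{(H)}$ follow from the product rule. ∎

### A.3 Proof of the theorem

Since $\lambda\le\Pi^2$, the width condition implies $m\ge CN^2\log(m\Pi)/\delta$. We discard three events, each of probability at most $\delta/3$.

1. By Lemma A.1 and Markov's inequality, we may assume $\|(\hat K^{(H)})^{1/2}-(K^{(H)})^{1/2}\|_F\le\sqrt\lambda/8$. This implies $\operatorname{tr}\hat K^{(H)}\le2\operatorname{tr}K^{(H)}$.
2. Since $\mathbb E_a\|r(0)\|^2=\|y\|^2+\operatorname{tr}\hat K^{(H)}$, we may assume $\|r(0)\|^2\le6Q$.
3. There are at most $\Pi$ weight matrices. By the Gaussian operator norm bound, they and $a$ all have norm at most $3\sqrt m$, except with probability $(\Pi+1)e^{-m/2}$.

Put $R=7\sqrt{Q/\lambda}$. The width condition gives $2R\le\sqrt m$ and $2R\,\Pi\sqrt{N/m}\le\sqrt\lambda/8$. Hence Lemma A.2 applies on the ball of radius $2R$ about $\theta(0)$. On this ball the least singular value of $\mathbf X^{(H)}$ is at least $\frac34\sqrt\lambda$, so

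$$
\|\nabla\mathcal L\|^2\ge\|\mathbf X^{(H)}r\|^2\ge\tfrac\lambda2\|r\|^2. \tag{6}
$$

Suppose inductively that $\|\theta(j)-\theta(0)\|\le R$ and $\|r(j)\|^2\le6Q$ for $j\le k$. The next step has length at most $5\eta\Pi\sqrt{6NQ}\le R$, so it stays in the ball. For $\theta$ on this step, Lemma A.2 gives

$$
\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta(k))\|
\le\big(25N+10\sqrt{6NQ}\big)\Pi^2\,\|\theta-\theta(k)\|\le\frac{\|\theta-\theta(k)\|}{\eta}.
$$

Integrating along the step yields

$$
\|r(k+1)\|^2\le\|r(k)\|^2-\eta\|\nabla\mathcal L(\theta(k))\|^2.
$$

With (6), this gives the contraction in (2). It also gives

$$
\|r(k)\|-\|r(k+1)\|\ge\sqrt{\lambda/8}\;\|\theta(k+1)-\theta(k)\|.
$$

Summing over the steps so far shows $\|\theta(k+1)-\theta(0)\|\le\sqrt{48Q/\lambda}\le R$. This completes the induction. ∎

## B Proof of Theorem 3.2

Here $\sigma$ is the logistic sigmoid. For every centered Gaussian $z$ we have $\mathbb E\sigma(z)^2\in[\frac14,\frac12]$. Hence

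$$
2\le c_\sigma\le4,\qquad0<\phi\le2,\qquad0<\phi'(t)\le\min\{\tfrac12,\ 2e^{-|t|}\}.
$$

In particular, the output of every cell $S$ has norm at most $2$, whatever the weights.

Describe a pair of features by its *state* $(q_1,q_2,\rho)$, consisting of the two squared norms and the cosine. Let

$$
\mathcal S=[\tfrac14,4]^2\times[-1,1],\qquad\mathcal S_0=[\tfrac14,4]^2\times[0,0.9].
$$

At infinite width, a layer of gain $\gamma$ acts by a continuous map $F_\gamma:\mathcal S\to[\frac12,2]^2\times[0,1]$. We write $\rho'$ for the cosine after the layer, and we measure distances between states in the maximum norm.

### B.1 Lemmas

**Lemma B.1 (Kernel maps).** *There are a constant $\alpha\in(0,1)$ and a power of two $g$ with the following properties.*

1. *On $\mathcal S$, the map $F_1$ satisfies $1-\rho'\ge\alpha\min\{1-\rho,1\}$.*
2. *On $\mathcal S$, every $F_\gamma$ with $\gamma\ge g$ satisfies $1-\rho'\ge1.4\min\{1-\rho,0.1\}$.*
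3. *Every $F_\gamma$ with $\gamma\ge g$ maps $\mathcal S_0$ into itself and is a $0.8$-contraction there.*

Fix this $g$, and fix an integer $b$ with $1.4^{\,b-1}\alpha\ge1$.

**Lemma B.2 (Saturation).** *Let $n\ge C$, $m\le2^{n/4}$ and $N\le2^{n/8}$, and put $\epsilon=\exp(-2^{n/2}/4)$. For each of the two networks, the following hold with probability at least $1-C2^{-n/8}$.*

1. *$\|\theta(0)\|\le2^n-1$.*
2. *Each $X_i^{(H)}$ is an $\epsilon$-Lipschitz function of the hidden weights on the open ball $\mathcal U$ of radius $2^{-Cn^2}$ about $W(0)$.*
3. *In the case of $\mathsf B_n$, at initialization $\|X_i^{(H)}-X_j^{(H)}\|\le\epsilon$ for all $i,j$.*

### B.2 Proofs of the lemmas

*Proof of Lemma B.1.* Let $(f_k(q))_{k\ge0}$ be the Hermite coefficients of $\phi(\gamma\sqrt q\,\cdot)$, normalized to have unit $\ell_2$ norm. Put $h_{\gamma,q}(\rho)=\sum_kf_k(q)^2\rho^k$. This function is increasing and convex on $[0,1]$, and equals $1$ at $1$. For $\rho\ge0$,

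$$
\rho'=\sum_kf_k(q_1)f_k(q_2)\rho^k\le\tfrac12\big(h_{\gamma,q_1}(\rho)+h_{\gamma,q_2}(\rho)\big). \tag{7}
$$

By Gaussian integration by parts, $\partial\rho'/\partial\rho$ is a positive multiple of $\mathbb E\,\phi'(\gamma z_1)\phi'(\gamma z_2)>0$. So the case $\rho<0$ reduces to $\rho=0$.

Convexity gives $1-h_{1,q}(\rho)\ge(1-\rho)(1-h_{1,q}(0))$. Since $\phi$ is not constant, $\alpha=\min_{q\in[1/4,4]}(1-h_{1,q}(0))$ is positive. With (7), this proves part 1.

As $\gamma\to\infty$, the function $\phi(\gamma t)$ converges boundedly, for $t\ne0$, to $\sqrt{c_\sigma}\,\mathbf 1\{t>0\}$. The Gaussian densities with states in $\mathcal S_0$, and their derivatives in the state, have a common integrable majorant. By dominated convergence, $F_\gamma$ converges in $C^1(\mathcal S_0)$ to

$$
F_\infty(q_1,q_2,\rho)=\Big(\frac{c_\sigma}2,\ \frac{c_\sigma}2,\ 1-\frac{\arccos\rho}{\pi}\Big).
$$

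At $\rho=0.9$ the last coordinate is below $0.857$. On $\mathcal S_0$ the derivative of $F_\infty$ has norm at most $1/(\pi\sqrt{0.19})<0.74$.

So, for all large $\gamma$, the map $F_\gamma$ is a $0.8$-contraction on the convex set $\mathcal S_0$, and $h_{\gamma,q}(0.9)\le0.86$ for all $q\in[\frac14,4]$. Convexity, monotonicity and (7) give part 2. Part 2 implies $F_\gamma(\mathcal S_0)\subset\mathcal S_0$. ∎

*Proof of Lemma B.2.* There are at most $Cn2^{n/2}$ parameters, so part 1 follows from Markov's inequality.

When the hidden weights have norm at most $2^n$, each layer is $4^n$-Lipschitz in its input and $2^n$-Lipschitz in its weight matrix. There are $O(n)$ layers. So some $\Lambda=2^{O(n^2)}$ bounds the Lipschitz constant of every stretch of layers in its input. It also bounds the Lipschitz constant of every pre-activation $z=WX$ (taken before the gain) in the hidden weights.

**Step 1: margins.** Let $X$ be the output of a layer of gain $\gamma\in\{1,g\}$. Its pre-activations are conditionally Gaussian with variance at most $4$. Jensen's inequality gives

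$$
\mathbb E\|X\|^{-2}\le\sup_{q\le4}\ \mathbb E_{z\sim\mathcal N(0,q)}\,\phi(\gamma z)^{-2}\le C. \tag{8}
$$

Every layer of gain $G$ directly follows such a layer. Put $\mu=2^{-n/2}$. For a row $w$ of its weight matrix,

$$
\mathbb P(|\langle w,X_i\rangle|\le\mu)\le\mu\,\mathbb E\|X_i\|^{-1}\le C\mu.
$$

So, except with probability $CNm\mu\le C2^{-n/8}$, all pre-activations of both layers of gain $G$ exceed $\mu$ in absolute value.

Let $\mathcal U$ have radius $\mu/(2\Lambda)$. On $\mathcal U$ the pre-activations of the last layer still exceed $\mu/2$ in absolute value. The derivative of $X_i^{(H)}$ therefore has norm at most $2G\Lambda e^{-G\mu/2}$. Since $G\mu=2^{n/2}$, this is at most $\epsilon$. This proves part 2.

**Step 2: collapse in $\mathsf B_n$.** Since $\phi$ is $\frac12$-Lipschitz, a layer of gain one multiplies expected squared distances by at most $\frac14$. After the prefix $S^n$ we thus have $\mathbb E\|X_i-X_1\|^2\le4^{1-n}$.

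A Gaussian row gives opposite signs to two vectors with probability equal to their angle divided by $\pi$. For $X_i$ and $X_1$ this is at most $\|X_i-X_1\|/\|X_1\|$. By (8) and the Cauchy–Schwarz inequality, its expectation is at most $C2^{-n}$.

So, except with probability $CNm2^{-n}$, every neuron of the first layer of gain $G$ has the same sign on all inputs. By the margin bound, the outputs of this layer are then within $2e^{-G\mu}$ of each other. The final features are within $2\Lambda e^{-G\mu}\le\epsilon$ of each other. ∎

### B.3 Proof of the theorem

**Part (a).** Fix a pair of inputs. Its initial state has $1-\rho\ge\frac12$.

By Lemma B.1 and the choice of $b$, the block $SS_g^{\,b}$ sends every state in $\mathcal S$ with $\rho\le0.9$ to a state with $\rho\le0.86$. So in $\mathsf A_n$ the state lies in $\mathcal S_0$ after every block, and also after the first $S_G$.

In $\mathsf B_n$, we have $1-\rho\ge\alpha^n/2$ after $S^n$. After $S_GS_g^{\,bn}$,

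$$
1-\rho\ge\min\{0.14,\ 1.4^{\,bn+1}\alpha^n/2\}\ge0.1.
$$

Both networks therefore enter the common suffix $S_g^{\,n}S_G$ in $\mathcal S_0$.

The contraction $F_g$ has a unique fixed point $s_*\in\mathcal S_0$. By uniqueness its two variances are equal. Both final states lie within $4\cdot0.8^n$ of $F_G(s_*)=(q_*,q_*,\rho_*)$, where $q_*\in[\frac12,2]$ and $\rho_*\in[0,0.86]$. So both kernels are entrywise within $C\,0.8^n$ of

$$
q_*\big((1-\rho_*)I+\rho_*\mathbf 1\mathbf 1^\top\big).
$$

This matrix has least eigenvalue at least $0.07$. Since $N\,0.8^n\le0.88^n$, we get $\lambda\ge1/20$.

Index the layers by $j$. The limiting NTK obeys the standard recursion (see, for example, [14])

$$
\Theta_0=K_0,\qquad\Theta_j=K_j+\dot K_j\odot\Theta_{j-1},\qquad
\dot K_j=\gamma_j^2\,\mathbb E_{z\sim\mathcal N(0,K_{j-1})}\,\phi'(\gamma_jz)\phi'(\gamma_jz)^\top.
$$

All these matrices are positive semidefinite with constant diagonal. The last layer has gain $G$, and its input states lie in $\mathcal S_0$.

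An off-diagonal entry of $\dot K_L$ is at most $(\int\phi')^2$ times the maximum of a bivariate Gaussian density with state in $\mathcal S_0$. It is therefore at most $C$. A diagonal entry equals $G\int\phi'(t)^2p(t/G)\,dt\ge cG$, where $p$ is the marginal density. Also $(\Theta_{L-1})_{11}\ge\frac12$. The bound on $|\Theta_{ij}|/\Theta_{11}$ follows.

**Part (b).** Given the previous layer, each Gram entry after a cell $S$ is an average of $m$ independent variables in $[0,4]$. Apply Hoeffding's inequality and a union bound. With probability at least $1-\delta$, every layer maps the empirical state $\hat s$ of every pair to a state in $\mathcal S$ within $\zeta$ of $F_\gamma(\hat s)$. Here $\zeta=c/N$, and $c$ can be made as small as needed by enlarging the constant in the width condition.

The maps $F_1$ and $F_g$ are uniformly continuous on $\mathcal S$, and $b$ is fixed. So, for small $c$, the errors within one block $SS_g^{\,b}$ move its final state by at most $0.04$. By induction, the empirical cosine is at most $0.9$ after every block. It is also nonnegative, since all features have positive entries.

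Through the remaining $n+2$ layers the state stays in $\mathcal S_0$, where each layer is a $0.8$-contraction. The final empirical state is thus within $4\cdot0.8^n+5\zeta$ of the limiting one. Consequently $\lambda_{\min}(\hat K^{(H)})\ge\frac34\lambda$ at initialization.

Now assume also the event of Lemma B.2, and write $\mathbf X(k)$ for the output features at step $k$. On $\mathcal U$, the spectrum of $\mathbf X^\top\mathbf X$ lies in $[\frac58\lambda,4N]$. Suppose that, for all $j\le k$,

$$
W(j)\in\mathcal U,\qquad\|r(j)\|\le(1-\eta\lambda/2)^j\|r(0)\|.
$$

Then $\eta\sum_{j\le k}\|r(j)\|\le40\|r(0)\|\le4^n$. Hence $\|a(j)\|\le2^n+2\sqrt N\,4^n\le8^n$ for $j\le k+1$. By Lemma B.2,

$$
\|W(j+1)-W(j)\|\le\eta\sqrt N\,8^n\epsilon\,\|r(j)\|.
$$

These steps have total length at most $\sqrt N\,32^n\epsilon$, so $W(k+1)\in\mathcal U$. Finally,

$$
r(k+1)=\big(I-\eta\,\mathbf X(k)^\top\mathbf X(k)\big)r(k)+\big(\mathbf X(k+1)-\mathbf X(k)\big)^\top a(k+1).
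$$

The first term has norm at most $(1-\frac58\eta\lambda)\|r(k)\|$. The second has norm at most $\eta N\,64^n\epsilon^2\|r(k)\|\le\frac18\eta\lambda\|r(k)\|$. This completes the induction and proves (2).

**Part (c).** Work on the event of Lemma B.2. The readout update is

$$
a\ \mapsto\ (I-\eta\,\mathbf X\mathbf X^\top)a+\eta\,\mathbf Xy,
$$

and $\|\mathbf X\|_{\rm op}^2\le4N$ for all weights. If $\eta\le1/(4N)$, this gives $\|a(k)\|\le2^n+2N\eta k$. For arbitrary $\eta$, it gives $1+\|a(k)\|\le2^n(1+4N\eta)^k$.

Put $M=\exp(2^{0.4n})$. In both ranges of $(\eta,k)$ in the theorem, we have $\eta k\le M$ and $\|a(j)\|\le M$ for all $j\le k$. It follows that $|r_i(j)|\le3M$.

While the hidden weights lie in $\mathcal U$, each step moves them by at most $3\eta NM^2\epsilon$. Their total displacement is at most $3NM^3\epsilon$, which is less than the radius of $\mathcal U$. By induction, $W(k)\in\mathcal U$. Parts 2 and 3 of Lemma B.2 then give

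$$
|u_i(k)-u_j(k)|\le3M\epsilon\le\exp(-2^{n/4}).\qquad∎
$$

## C Proofs for Section 4

In both proofs, let $V(q)=\mathbb E_{z\sim\mathcal N(0,q)}\phi(z)^2$, so that $V(1)=1$. For a fixed input, let $\hat q_j$ be the squared norm of its feature after the $j$-th parameterized edge, at initialization.

*Proof of Theorem 4.1.* Since $\phi$ is bounded and supported on $1\le|t|\le2$,

$$
V(q)\le Cq^{-1/2},\qquad|qV'(q)|\le C,\qquad V(q)\ge cq^{-1/2}\ \text{ for }q\ge1.
$$

For small $q$, we also have

$$
c\,q^{9/2}e^{-1/(2q)}\le V(q)\le Ce^{-1/(2q)}. \tag{9}
$$

The lower bound comes from integrating over $t\in[1+q,1+2q]$. The upper bound comes from the tail estimate

$$
\mathbb P(|\mathcal N(0,q)|\ge1)\le\sqrt q\,e^{-1/(2q)}. \tag{10}
$$

**Step 1: the graph.** For a large power of two $\gamma$, take the word $S\,S_\gamma\,S\,D^i$. The limiting variances after its three layers are

$$
q_1=1,\qquad q_2=V(\gamma^2)=\Theta(1/\gamma),\qquad q_3=V(q_2).
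$$

Choose $i$ so that $\lambda=4^iq_3\in[1,4)$. The inputs are orthogonal and $\phi$ is odd, so all off-diagonal kernel entries vanish. Thus $K^{(H)}=\lambda I$.

We have $P=\gamma2^i$. By (9), $\log P=\Theta(\gamma)$ and

$$
P^2\le\frac{4\gamma^2}{q_3}\le C\gamma^{13/2}e^{1/(2q_2)}.
$$

So, for large $\gamma$, every $m\le P^2/\log^7P$ satisfies $m\le e^{1/(2q_2)}$.

**Step 2: the third layer is inactive.** Fix one input. We claim that, with probability $1-o(1)$ uniformly in $m$, all its pre-activations in the third layer lie in $(-1,1)$.

First let $m\le\gamma^6$. The probability that $0<\hat q_1<1/\gamma$ tends to zero for each fixed $m$. It is also at most $C/m$, by Chebyshev's inequality. So it tends to zero uniformly in $m$. Outside this event,

$$
\mathbb E[\hat q_2\mid\hat q_1]=V(\gamma^2\hat q_1)\le C\gamma^{-1/2}.
$$

Hence $\hat q_2\le\gamma^{-1/4}$ with probability $1-o(1)$. By (10), the claim then fails with probability at most $\gamma^6e^{-\gamma^{1/4}/2}=o(1)$.

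Now let $m>\gamma^6$. By Chebyshev's inequality, with probability $1-O(1/\gamma)$, both $|\hat q_1-1|$ and $|\hat q_2-V(\gamma^2\hat q_1)|$ are at most $\gamma^{-5/2}$. Then $|\hat q_2-q_2|\le C\gamma^{-5/2}$, so $|1/\hat q_2-1/q_2|=o(1)$. By (10), the claim then fails with probability at most

$$
Cm\sqrt{q_2}\,e^{-1/(2q_2)}\le C\gamma^{-1/2}.
$$

Take a union bound over the $N$ inputs. On the resulting event, $u$ vanishes on a neighborhood of $\theta(0)$. The gradient is zero, so gradient descent never moves. ∎

*Proof of Theorem 4.2.* Here $\sigma'=\tanh^2$. Thus $\sigma$ is smooth, $|\phi(t)|\le C|t|^3$ and $|\phi'(t)|\le Ct^2$.

**Step 1: the variance map.** The function $\sigma$ is odd and strictly convex on $(0,\infty)$. Hence $t\,\phi'(t)\phi(t)>\phi(t)^2$ for $t\ne0$, which gives $qV'(q)>V(q)$. So $V(q)<q$ on $(0,1)$, and $V'(1)>1$.

The ratio $\log V(q)/\log q$ is therefore continuous and greater than $1$ on $(0,1)$. It tends to $V'(1)>1$ as $q\to1$. Its lower limit as $q\to0$ is at least $3$, because $V(q)\le Cq^3$. So there is $\kappa\in(1,2]$ such that

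$$
V(q)\le q^{\kappa^2}\quad\text{on }[0,1].
$$

**Step 2: collapse.** For a constant $B\ge1$ to be chosen, put $\beta_j=\exp(-B\kappa^{j-1}/\sqrt m)$. Then $\beta_{j+1}=\beta_j^\kappa$.

Condition on the first $j$ layers and suppose $\hat q_j\le\beta_j$. Then $\hat q_{j+1}$ has mean at most $\beta_j^{\kappa^2}$ and variance at most $C\beta_j^6/m$. By Chebyshev's inequality, the conditional probability that $\hat q_{j+1}>\beta_{j+1}$ is at most

$$
\frac{C\beta_j^2}{m\big(1-\beta_j^{\kappa^2-\kappa}\big)^2}\le\frac{C}{m\log^2(1/\beta_j)}=\frac{C}{B^2\kappa^{2(j-1)}}.
$$

Choose $B$ so that these bounds sum to at most $\frac12$.

The probability that $\hat q_1\le e^{-B/\sqrt m}$ is positive for every $m$. By the central limit theorem it has a positive limit as $m\to\infty$. Hence, with probability bounded below uniformly in $m$ and $L$, we have $\hat q_j\le\beta_j$ for all $j$. If $m\le\kappa^{L-2}$, this gives

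$$
\|X^{(L-1)}\|\le\epsilon:=\exp\big(-\tfrac12\kappa^{L/2-1}\big).
$$

**Step 3: training.** By Markov's inequality, $\|\theta(0)\|\le8^L$ except with probability $o(1)$ as $L\to\infty$. On the unit ball about $\theta(0)$, the last pre-activation $z$ then has derivative of norm at most $2^{O(L^2)}$.

On the ball of radius $\epsilon$, we therefore have $\|z\|\le2^{O(L^2)}\epsilon$. The bounds on $\phi$ and $\phi'$ give, on this ball,

$$
|u|\le\Lambda\epsilon^3\le\tfrac12,\qquad\|\nabla u\|\le\Lambda\epsilon^2,
$$

for some $\Lambda=2^{O(L^2)}$. Each gradient step taken from inside the ball has length at most $2\eta\Lambda\epsilon^2$. So the iterates remain in the ball as long as $\eta k\le1/(2\Lambda\epsilon)$. For small $c$ and large $L$, this threshold exceeds $\exp(2^{cL})$. ∎
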